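# Rank Complexity of Wasserstein CP-Dictionary Learning: Smoothness Saturates at Seven Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many product distributions are needed to reconstruct a smooth $d$-dimensional density within Wasserstein distance $\varepsilon$. For densities with $s$ derivatives and nondegenerate interior zeros, the worst-case answer is $\varepsilon^{-d/\min(s+1,8)+O(\sqrt d)}$. To leading order in $d$, smoothness therefore helps up to seven derivatives and no further. The obstruction is a quartic polynomial, the square of the equation of a tilted ellipsoid. It has an exact signed CP decomposition with $4d^2$ terms, and if the ellipsoid is aligned with the axes, $O(\log\varepsilon^{-1})$ atoms suffice. In every dimension $d\ge3$, we show that additivity of the zero hypersurface separates subpolynomial from polynomial rank. For $d=2$ there is no saturation.

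## 1. Introduction

Consider a probability density $p$ on $Q=[-1,1]^d$ and its reconstruction by $r$ product probability measures, called atoms:

$$\inf\Big\{W(p,\nu)\;:\;\nu=\sum_{j=1}^r w_j\,\nu_j^{(1)}\otimes\cdots\otimes\nu_j^{(d)},\quad w_j\ge0,\ \sum_jw_j=1\Big\}.\tag{1}$$

Here $W$ is the 1-Wasserstein distance. On a grid, (1) is the Wasserstein CP-dictionary learning (WCPDL) problem of Kwon and Lyu (2023) for one data tensor. They fix $r$ and count the iterations needed to approach a stationary point. We count the atoms needed for any algorithm to reach error $\varepsilon$.

Every tensor of side $n$ has nonnegative rank at most $n^{d-1}$ (see Kargas et al., 2018), so $O(\varepsilon^{-(d-1)})$ atoms always suffice. Work on estimating mixtures of products typically assumes that few atoms are enough (Kargas and Sidiropoulos, 2019; Vandermeulen and Ledent, 2021). For signed decompositions, the rates keep improving with smoothness (see Bazarkhanov and Temlyakov, 2015). Piecewise polynomial approximation gives the same conclusion for (1) when $p$ is bounded below. One might expect zeros to be harmless, since they do not affect minimax estimation rates in $W$ (see Niles-Weed and Berthet, 2022).

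**Contribution.** We show that zeros change the answer, and we determine by how much.

- We find the worst-case exponent at every smoothness, to leading order in $d$.
- We give a geometric criterion separating subpolynomial from polynomial rank when $d\ge3$.
- We find the worst-case rate up to logarithms when $d=2$.

We know of no earlier saturation theorem or criterion of this kind for (1).

The closest earlier results concern two modes. Building on the logarithmic-size constructions introduced by Ben-Tal and Nemirovski (2001), Bogomolov et al. (2015) obtained polylogarithmic nonnegative rank for cyclic polytopes. Hrubeš (2012) bounded the nonnegative rank of $((i-j)^2)$ logarithmically. Lemma D.2 extends this phenomenon to any number of modes, and Appendix C uses the product argument of Bogomolov et al.

Proposition A.1 is a cubic analogue of the sum-of-squares lemma of Fefferman and Phong (1978). Counting sign patterns to prove approximation lower bounds goes back to Warren (1968). Additivity is the exceptional case in the theorem of Elekes and Szabó (2012), and Proposition B.1 uses separability conditions of the type found by Leontief (1947). Proposition B.2 is a trilinear smoothing estimate of the kind established by Christ (2020). We prove the form we need by a Cauchy–Schwarz argument modeled on Tao (2015).

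## 2. Preliminaries

By Kantorovich duality, $W(\mu,\nu)$ is the supremum of $\int\varphi\,d(\mu-\nu)$ over 1-Lipschitz $\varphi$. The *rank complexity* $R_\varepsilon(p)$ is the least $r$ for which some $\nu$ as in (1) satisfies $W(p,\nu)\le\varepsilon$.

For a function $F\ge0$ on a product set, $\operatorname{rk}_+F$ is the least number of terms in a representation $F=\sum_j\prod_if_{j,i}(x_i)$ with bounded Borel $f_{j,i}\ge0$. It is subadditive and submultiplicative. A density of rank $r$ is a mixture of $r$ atoms. Normalizing $F$ shows that $R_{C\eta}(p)\le\operatorname{rk}_+F$ whenever $\|F-p\|_\infty\le\eta$ and $\eta$ is small.

Let $t$ be smooth, with $t(x)=0$ and $\nabla t(x)\neq0$. The hypersurface $\{t=0\}$ is *additive at $x$* if, near $x$, the function $t$ is a smooth nonvanishing multiple of $a_1(x_1)+\dots+a_d(x_d)$ for some smooth functions $a_i$.

Throughout, $\varepsilon$ is sufficiently small. Constants $c,C>0$ may depend on $d$ and the other fixed data, but not on $\varepsilon$ or on the scales $h,\delta$.

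## 3. Statement of the results

Fix $d\ge2$ and $s>0$, and let $B$ be sufficiently large in terms of $d$ and $s$.

**Assumption 3.1.** The density $p$ extends to a nonnegative function on $\mathbb R^d$ whose derivatives of order at most $k=\lceil s\rceil-1$ are bounded by $B$. Those of order $k$ are $(s-k)$-Hölder with constant $B$.

**Assumption 3.2.** We have $p\ge1/B$ on $\partial Q$ and $p+\|\nabla^2p\|\ge1/B$ on $Q$.

Thus zeros are interior and of order exactly two. Let $\mathcal P_s$ consist of the densities satisfying Assumption 3.1 and, if $s>4$, Assumption 3.2. Define the density

$$p_\star=c_\star t_\star^2,\qquad t_\star(x)=|x|^2+\sum_{i\le d/2}x_{2i-1}x_{2i}-\tfrac14,\tag{2}$$

where $c_\star$ is the normalizing constant. Since $t_\star\ge|x|^2/2-1/4$, its zero set is an ellipsoid inside $Q$, and $p_\star\in\mathcal P_s$ for every $s$.

**Theorem 3.3.** *The following hold.*

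**(i)** *(Upper bound) Uniformly over $p\in\mathcal P_s$,*
$$R_\varepsilon(p)\le C\varepsilon^{-d/\min(s+1,8)}\log\varepsilon^{-1}.$$

**(ii)** *(Lower bound from smoothness) $\sup_{p\in\mathcal P_s}R_\varepsilon(p)\ge c\,\varepsilon^{-(d-1)/(s+1)}$.*

**(iii)** *(Saturation) $R_\varepsilon(p_\star)\ge c\,\varepsilon^{-(d-9\sqrt d)/8}$.*

The density $p_\star$ is a sum of at most $4d^2$ monomials, so (iii) is caused entirely by the nonnegativity of the atoms. Rotating each plane $(x_{2i-1},x_{2i})$ by $45^\circ$ turns $t_\star$ into a sum of univariate functions. By Lemma D.2, the corresponding density has $R_\varepsilon=O(\log\varepsilon^{-1})$.

Part (iii) is informative only for $d>81$. The next result covers every $d\ge3$ and explains the effect of the rotation.

**Theorem 3.4.** *Let $d\ge3$. Let $p=t^2$ be a density, where $t$ is smooth near $Q$ and $\nabla t\ne0$ on $Z=\{t=0\}\cap Q$.*

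**(i)** *(Additive zero sets) If $Z$ is additive at every point, then $R_\varepsilon(p)=O(\varepsilon^{-\beta})$ for every $\beta>0$.*

**(ii)** *(Non-additive zero sets) Suppose $Z$ is not additive at some interior point of $Q$ where all $\partial_it\neq0$. Then*
$$R_\varepsilon(p)\ge c\,\varepsilon^{-1/16}(\log\varepsilon^{-1})^{-d-1}.$$

Part (ii) applies to $p_\star$. Indeed, additivity at a point with all $\partial_it_\star\ne0$ would give $(2x_1+x_2)/(x_1+2x_2)=a_1'(x_1)/a_2'(x_2)$ on an open subset of $\mathbb R^2$. This is impossible, because the logarithm of the modulus of the left side has mixed derivative $2(x_1+2x_2)^{-2}-2(2x_1+x_2)^{-2}$.

**Theorem 3.5.** *(No saturation for two modes) Let $d=2$. For every $s>0$, Assumption 3.1 implies*
$$R_\varepsilon(p)\le C\varepsilon^{-1/(s+1)}(\log\varepsilon^{-1})^{s/2}.$$

This matches Theorem 3.3(ii) up to the logarithmic factor.

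## 4. Application to Wasserstein CP-dictionary learning

Divide $Q$ into $n^d$ equal cells and let $\mathbf X$ be the tensor of their masses under $p$. Let $e_r$ be the optimal value of WCPDL for $\mathbf X$, with $r$ atoms, entropic parameter $\gamma\ge0$, and the distance between cell centers as ground cost.

**Corollary 4.1.** *If $2\sqrt d/n+2\gamma d\log n\le\varepsilon/2$, then the least $r$ with $e_r\le\varepsilon$ lies between $R_{2\varepsilon}(p)$ and $R_{\varepsilon/2}(p)$.*

*Proof.* Rounding to cell centers preserves product measures and moves points by at most $\sqrt d/n$. The entropic term lies in $[-2\gamma d\log n,0]$. Hence $e_r$ differs from (1) by at most $\varepsilon/2$. ∎

On fine grids with weak regularization, the lower bounds above thus apply to global minimizers of WCPDL, and hence to every algorithm for it.

## 5. Conclusion

To leading order in $d$, the rank exponent on $\mathcal P_s$ is $d/\min(s+1,8)$. We have not closed the $O(\sqrt d)$ gap in the exponent, and we do not claim that $1/16$ is optimal. Without Assumption 3.2 and for $s\ge7$, our results only place the exponent between $(d-9\sqrt d)/8$ and $d/5$.

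## References

- Bazarkhanov, D. and Temlyakov, V. Nonlinear tensor product approximation of functions. *J. Complexity* 31, 2015.
- Ben-Tal, A. and Nemirovski, A. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.
- Bogomolov, Y., Fiorini, S., Maksimenko, A., and Pashkovich, K. Small extended formulations for cyclic polytopes. *Discrete Comput. Geom.* 53, 2015.
- Christ, M. On trilinear oscillatory integral inequalities and related topics. arXiv:2007.12753, 2020.
- Elekes, G. and Szabó, E. How to find groups? *Combinatorica* 32, 2012.
- Fefferman, C. and Phong, D. H. On positivity of pseudo-differential operators. *PNAS* 75, 1978.
- Hrubeš, P. On the nonnegative rank of distance matrices. *Inform. Process. Lett.* 112, 2012.
- Kargas, N. and Sidiropoulos, N. D. Learning mixtures of smooth product distributions: identifiability and algorithm. *AISTATS*, 2019.
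- Kargas, N., Sidiropoulos, N. D., and Fu, X. Tensors, learning, and "Kolmogorov extension" for finite-alphabet random vectors. *IEEE Trans. Signal Process.* 66, 2018.
- Kwon, D. and Lyu, H. Complexity of block coordinate descent with proximal regularization and applications to Wasserstein CP-dictionary learning. *ICML*, 2023.
- Leontief, W. A note on the interrelation of subsets of independent variables of a continuous function with continuous first derivatives. *Bull. AMS* 53, 1947.
- Niles-Weed, J. and Berthet, Q. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.* 50, 2022.
- Tao, T. Expanding polynomials over finite fields of large characteristic, and a regularity lemma for definable sets. *Contrib. Discrete Math.* 10, 2015.
- Vandermeulen, R. A. and Ledent, A. Beyond smoothness: incorporating low-rank analysis into nonparametric density estimation. *NeurIPS*, 2021.
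- Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133, 1968.

## A. Proof of Theorem 3.3

### A.1. The upper bound

After enlarging $B$, we may assume $s\le7$. Put $\alpha=\min(s,4)$ and take $h$ small with $2/h\in\mathbb N$. For each point $z\in Q$ of the grid $(-1+h\mathbb Z)^d$, define

$$K=Q\cap(z+[-h,h]^d),\qquad \chi_K(x)=\prod_i(1-|x_i-z_i|/h)_+ .$$

The $\chi_K$ have rank one and sum to one on $Q$.

Fix a box $K$. Let $x_0$ minimize $p$ on $K$, and put $v=x-x_0$. Let $T=\sum_jT_j$ be the Taylor polynomial of $p$ at $x_0$ of degree $\lceil s\rceil-1$, split into homogeneous parts, with absent parts set to zero. Then $|T-p|\le Ch^s$ on $K$. By minimality $T_1\ge0$ on $K$, so $\operatorname{rk}_+T_1\le2^d$ by multi-affine interpolation.

**Proposition A.1** (Decomposition of the Taylor polynomial). *We have $T=T_1+S+A_0+E$, where:*

**(a)** *$S$ is a sum of $O(1)$ terms $q\ell^2$. Each $q$ is affine with $0\le q\le1$ on $K$, and each $\ell$ is a linear form in $v$ with coefficients $O(1/h)$.*

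**(b)** *$A_0$ is a positive semidefinite quadratic form in $v$ with coefficients $O(h^{-2})$, and*
$$2A_0\ge T_2\ge-C(T_0+h^\alpha)h^{-2}|v|^2.$$

**(c)** *There is a constant $C_1$ such that, if $b\ge0$ and $T_0+2b\ge4C_1h^\alpha$, then $E+b>0$ and $\operatorname{rk}_+(E+b)\le C$ on $K$.*

*Proof.* Since $p\ge0$ on $\mathbb R^d$, we have $T_0+\dots+T_3\ge-C_0|v|^\alpha$ for all $v$. Let $\rho=h/c_0$, where $c_0=c_0(d)$ is small. Put

$$u=v/\rho,\qquad a=T_0+C_0\rho^\alpha,\qquad P_j(u)=T_j(v)/a.$$

Using $|u|^\alpha\le1+|u|^4$ at both $u$ and $-u$, we get

$$|P_1+P_3|\le1+P_2+|u|^4\quad\text{on }\mathbb R^d.$$

Evaluating on the unit sphere gives $P_2\ge-2|u|^2$. Hence, in suitable orthonormal coordinates,

$$A:=P_2+3|u|^2=\sum_i\lambda_i^2u_i^2,\qquad\lambda_1\ge\dots\ge\lambda_d\ge1 .$$

The identity $6P_3(u)=(P_1+P_3)(2u)-2(P_1+P_3)(u)$ yields $|P_3|\le3(1+A+|u|^4)$.

Write $P_3=\sum_{i\le j\le k}c_{ijk}u_iu_ju_k$ and fix $k$. On the box where $|u_l|\le\lambda_k^2/\lambda_l$ for $l\le k$ and $u_l=0$ for $l>k$, we have $|P_3|\le C_d\lambda_k^4$. Equivalence of norms on cubic polynomials gives

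$$|c_{ijk}|\,\frac{\lambda_k^6}{\lambda_i\lambda_j\lambda_k}\le C_d\lambda_k^4,\qquad\text{so}\qquad|c_{ijk}|\le C_d\lambda_i\lambda_j .$$

With $w_i=\lambda_iu_i$, it follows that $P_3=\sum_{i\le j}g_{ij}(u)w_iw_j$, where the $g_{ij}$ are linear and $|g_{ij}(u)|\le C_d|u|$. For $\beta=1/(2d+2)$,

$$P_3+\tfrac12A=\sum_{i\le j}\sum_{\pm}\frac{2\beta\pm g_{ij}(u)}4\,(w_i\pm w_j)^2 .$$

Choose $c_0$ so that $|g_{ij}|\le2\beta$ and $3|u|^2\le1/2$ on $K$. Set

$$S=a(P_3+A/2),\qquad A_0=aA/2,\qquad E=T_0-3a|u|^2+T_4+T_5+T_6 .$$

Since $aA=T_2+3a|v|^2/\rho^2$ and $a\le C$, statements (a) and (b) follow.

On $K$ we have $E\ge T_0/2-C_1h^\alpha$ for some $C_1$. Under the hypothesis of (c), therefore, $E+b\ge(T_0+2b)/4$. The coefficients of $E+b$ in the variables $v_i/(2h)$ are at most $C(T_0+2b)$ in modulus. Lemma D.1 gives (c). ∎

Call $K$ *critical* if $s>4$ and $T_0<4C_1h^4$.

**Proposition A.2** (Few critical boxes). *For small $h$, there are $O(h^{1-d})$ critical boxes, and none meets $\partial Q$.*

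*Proof.* A nonnegative function on $\mathbb R^d$ with bounded Hessian satisfies $|\nabla p|\le C\sqrt p$. Hence $p\le Ch^2$ on a critical box, which therefore misses $\partial Q$.

Cover $Q$ by $O(1)$ cubes on each of which $\nabla^2p$ varies by at most $1/(4B)$. If such a cube meets $\{p\le Ch^2\}$, Assumption 3.2 gives a unit vector $e$ with $|\partial_e^2p|\ge1/(4B)$ throughout the cube. Each line parallel to $e$ then meets $\{p\le Ch^2\}$, within the cube, in length $O(h)$. So this sublevel set has volume $O(h)$ in $Q$. The boxes have volume at least $h^d$ and bounded overlap, which gives the count. ∎

**Proposition A.3** (Local approximation). *There is $F_K>0$ on $K$ such that*

$$\Big|\int_K\chi_K\,\varphi\,(F_K-p)\Big|\le C\omega_K\tag{3}$$

*for every 1-Lipschitz $\varphi$ with $|\varphi|\le\sqrt d\,h$ on $K$. Moreover:*

- *if $K$ is not critical, then $\omega_K=h^{d+s+1}$ and $\operatorname{rk}_+F_K\le C\log h^{-1}$;*
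- *if $K$ is critical, then $\omega_K=h^{d+s+1}+h^{d+7}$ and $\operatorname{rk}_+F_K\le Ch^{-1}\log h^{-1}$.*

*Proof.* Replace each square $\ell^2$ in $S$, and in a diagonalization of $A_0$, by $\ell^2+h^8$. By Lemma D.2, this changes $S+A_0$ by $O(h^8)$ and gives it rank $O(\log h^{-1})$.

If $K$ is not critical, apply Proposition A.1(c) with $b=2C_1h^s$ when $s\le4$, and with $b=0$ when $s>4$. This yields $F_K=p+O(h^s)$, and (3) follows.

Now let $K$ be critical. We still need to add a constant $b\asymp h^4$ to $E$. The idea is to borrow it from a square, at the price of an oscillating error that $W$ barely detects.

Assumption 3.2 gives $\|\nabla^2p(x_0)\|\ge1/(2B)$, while $T_2\ge-Ch^2|v|^2$ by Proposition A.1(b). So the largest eigenvalue of $A_0$ is at least $\mu=1/(8B)$. Hence $A_0\ge\mu\ell^2$, where $\ell=\langle e,v\rangle$ and $e$ is a corresponding unit eigenvector. Put

$$H=4\sqrt d\,h,\qquad n=\lfloor c_1/h\rfloor,\qquad\delta=\frac H{3n},\qquad b=\frac{\mu\delta^2}{800}.$$

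Then $|\ell|\le H/2$ on $K$. For a small constant $c_1$, we have $2C_1h^4\le b\le Ch^4$. Define

$$f_k=\Big(1-\frac{|k-2n|}n\Big)_+,\qquad q_k=\frac{kf_k}{2n^2},\qquad\psi(y)=\sum_kq_k\cos\frac{2\pi ky}H .$$

The $q_k$ sum to one. The primitive of $\psi$ is $\Psi(y)=\frac H{4\pi n^2}\sum_kf_k\sin(2\pi ky/H)$. The last sum is dominated by the Fejér kernel, which has mean one. Therefore

$$\int_{-H/2}^{H/2}|\Psi|\le\frac{H^2}{4\pi n^2}\le Ch^4.\tag{4}$$

For $n<k<3n$, take the second function in Lemma D.2, for $\ell$ and at scale $\delta_k=H/k\ge\delta$. Summing these functions with weights $q_k(\delta/\delta_k)^2$ shows that, for some $\theta\in[0,1]$,

$$G:=\theta\ell^2+\frac{\delta^2}{400}\Big(\psi(\ell)-\frac12\Big)\quad\text{satisfies}\quad\operatorname{rk}_+G\le Cn\log h^{-1}.$$

Now

$$T+2b\,\psi(\ell)=T_1+S+(A_0-\theta\mu\ell^2)+(E+b)+\mu G .$$

The form $A_0-\theta\mu\ell^2$ is positive semidefinite, so its squares can be treated as before. We obtain $F_K=p+2b\psi(\ell)+O(h^s)$ with the stated rank.

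Since $K$ misses $\partial Q$, the function $\chi_K\varphi$ vanishes on $\partial K$. It is also $O(1)$-Lipschitz. Integrating by parts along $e$ and using (4),

$$b\,\Big|\int_K\chi_K\varphi\,\psi(\ell)\Big|\le Cb\int_K|\Psi(\ell)|\le Ch^4\cdot h^{d-1}\cdot h^4 .$$

This proves (3). ∎

**Proof of Theorem 3.3(i).** Let $M_K=\int_K\chi_Kp$ and $M_K'=\int_K\chi_KF_K$. Define the probability density

$$\nu=\sum_K\frac{M_K}{M_K'}\chi_KF_K\mathbf 1_K.$$

Taking $\varphi\equiv h$ in (3) gives $h|M_K-M_K'|\le C\omega_K$.

Given a 1-Lipschitz $\varphi$, put $\varphi_K=\varphi-\varphi(z)$, where $z$ is the grid point of $K$. Because the masses match on every box,

$$\int\varphi\,(\nu-p)=\sum_K\Big[\int_K\chi_K\varphi_K(F_K-p)+\Big(\frac{M_K}{M_K'}-1\Big)\int_K\chi_K\varphi_KF_K\Big].$$

By Propositions A.2 and A.3,

$$W(p,\nu)\le C\sum_K\omega_K\le C(h^{s+1}+h^8),\qquad\operatorname{rk}_+\nu\le Ch^{-d}\log h^{-1}.$$

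Take $h\asymp\varepsilon^{1/(s+1)}$ with a small constant. ∎

### A.2. The lower bound from smoothness

We use Warren's theorem: if $M\ge k$, then $M$ real polynomials of degree at most $d$ in $k$ variables realize at most $(4edM/k)^k$ sign vectors in $\{\pm1\}^M$.

**Proof of Theorem 3.3(ii).** Fix a nonzero $\phi\in C_c^\infty(0,1)$ of mean zero. Divide $Q$ into $M=n^d$ equal cubes indexed by $J$, and let $\phi_J$ be the copy of $\phi^{\otimes d}$ rescaled to cube $J$. For a small constant $a>0$, all the densities

$$p_\sigma=2^{-d}+an^{-s}\sum_J\sigma_J\phi_J,\qquad\sigma\in\{\pm1\}^M,$$

belong to $\mathcal P_s$. They satisfy $\int\phi_Jp_\sigma=a'\sigma_Jn^{-s-d}$ for a constant $a'>0$.

Suppose each $p_\sigma$ is within $cn^{-s-1}$ of a mixture $\nu$ of $r$ atoms, and put $Y_J=\int\phi_J\,d\nu$. Every signed sum of the $\phi_J$ is $Cn$-Lipschitz, so

$$\sum_J|Y_J-a'\sigma_Jn^{-s-d}|\le Ccn^{-s}.$$

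For small $c$, the sign of $Y_J$ is $\sigma_J$ for all but $M/10$ indices.

The tensor $Y$ has real CP rank at most $r$, so its entries are fixed polynomials of degree $d$ in $k=rdn$ parameters. Perturbing the parameters makes all entries nonzero without changing any nonzero sign. A Hamming ball of radius $M/10$ has at most $2^{M/2}$ points. Hence either $k>M$ or $2^{M/2}\le(4edM/k)^k$. In both cases $k\ge c_dM$, so $r\ge cn^{d-1}$. Take $n\asymp\varepsilon^{-1/(s+1)}$. ∎

### A.3. Saturation

For a measure $\pi$ on $\mathbb R$, let $\pi^{y}$ be its translate by $y$, and let $\|\cdot\|$ denote the total variation norm.

**Proposition A.4** (Amplification). *Let $Y_0,\dots,Y_m$ be independent real random variables with laws $\pi_l$, and let $Y$ be their sum. For every interval $I$ and every $y\in\mathbb R$,*

$$\mathbb P(Y\in I+y)\le m\,\mathbb P(Y\in I)+\prod_{l=1}^m\|\pi_l-\pi_l^y\|.$$

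*Proof.* For $l\ge1$, write $\pi_l=\alpha_l+\beta_l$, where $\alpha_l$ is the minimum of the measures $\pi_l$ and $\pi_l^y$. Expand the convolution $\pi$ of $\pi_0,\dots,\pi_m$. For each $l$, the terms containing $\alpha_l$ sum to a measure at most $\pi^y$. The only other term is $\pi_0*\beta_1*\dots*\beta_m$, whose mass is at most the displayed product. ∎

**Proposition A.5** (Small shifts). *Fix $m\ge2$ and $L>0$. Let $X_1,\dots,X_{2m}$ be independent, with densities $f_i$ on $[-2,2]$, and put $N=\prod_i\|f_i\|_2^2$. Let $\pi$ be the law of*
$$\sum_{i\le m}(X_{2i-1}^2+X_{2i-1}X_{2i}+X_{2i}^2).$$
*Then, for small $\delta$,*

$$\|\pi-\pi^{L\delta}\|\le C(\delta^{m-1}N)^{1/(m+1)}.$$

*Proof.* Absorb the phases $e^{-i\xi x^2}$ into the $f_i$, and apply Cauchy–Schwarz and Plancherel to each pair. This gives

$$|\hat\pi(\xi)|^2\le N(2\pi/|\xi|)^m,$$

where $2\pi$ on the right is the usual constant.

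Choose $k\in C_c^\infty(\mathbb R)$ with integral one and vanishing moments of orders $1,\dots,m-1$. Put $k_\eta=\eta^{-1}k(\cdot/\eta)$ for $\eta\le1$. Then

$$\|\pi-\pi*k_\eta\|_2^2\le CN\int\min(1,|\eta\xi|^{2m})\,|\xi|^{-m}\,d\xi\le CN\eta^{m-1}.$$

The supports are uniformly bounded, so the $L^1$ norm is at most $CN^{1/2}\eta^{(m-1)/2}$. Translating $\pi*k_\eta$ by $L\delta$ changes it by at most $C\delta/\eta$ in $L^1$. Balance the two bounds by taking $\eta=(\delta^2/N)^{1/(m+1)}$. This is at most one for small $\delta$, since $N\ge4^{-2m}$. ∎

**Proof of Theorem 3.3(iii).** We may assume $d>81$. Put $m=\lfloor\sqrt{d/2}\rfloor$, $\delta=\varepsilon^{1/4}$ and $r=R_\varepsilon(p_\star)$.

Apply Lemma D.3 and discard the large terms, with $\Omega=\mathbb R^d$ and $M=\max_Qp_\star$. We obtain $F=\sum_{j\le r'}F_j$, where $r'\le Cr\log^d\delta^{-1}$, each $F_j$ is a product bounded by $C$, and $\|F-p_\delta\|_1\le C\delta^3$.

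Consider the ellipsoidal shells

$$S_0=\{0\le t_\star\le\delta\},\qquad S_1=\{L\delta\le t_\star\le(L+1)\delta\}.$$

For small $\delta$ they lie inside $Q$ and have volume comparable to $\delta$, with constants independent of $L$. We have $p_\delta\le C\delta^2$ on $S_0$, and $p_\delta\ge cL^2\delta^2$ on $S_1$ when $L$ is large. Fix $L$ so large that

$$\int_{S_1}F-m\int_{S_0}F\ge\delta^3.\tag{5}$$

Write $F_j=w_j\prod_if_i$, with probability densities $f_i$ on $[-2,2]$. Then $\prod_i\|f_i\|_2^2\le C/w_j$, and each factor is at least $1/4$.

Split the first $m^2$ coordinate pairs into $m$ groups of $m$ pairs. Under $\prod_if_i$, the variable $t_\star$ is a sum of $m$ independent variables as in Proposition A.5 and an independent remainder. Their parameters satisfy $\prod_lN_l\le C/w_j$. Propositions A.4 and A.5 give

$$\int_{S_1}F_j-m\int_{S_0}F_j\le Cw_j\big(\delta^{m(m-1)}/w_j\big)^{1/(m+1)}.$$

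Sum over $j$, and use (5), $\sum_jw_j\le1$ and Hölder's inequality:

$$\delta^3\le C\big(\delta^{m(m-1)}r'\big)^{1/(m+1)}.$$

Thus $r'\ge c\,\varepsilon^{-(m^2-4m-3)/4}$. Since $m>\sqrt{d/2}-1$, the exponent $(m^2-4m-3)/4$ exceeds $(d-9\sqrt d)/8$. The strict inequality absorbs the logarithms. ∎

## B. Proof of Theorem 3.4

**Proposition B.1** (Detecting non-additivity). *Let $g$ be smooth on an open box in $\mathbb R^{d-1}$, with nonvanishing partial derivatives $g_i$. Suppose its graph is not additive at some point. Then one can take $x$ to be one of the coordinates, and choose volume-preserving coordinates $(y,w)\in\mathbb R\times\mathbb R^{d-3}$ for the others, so that at some point*

$$g_xg_y\ne0,\qquad\partial_x\partial_y\log|g_x/g_y|\neq0.\tag{6}$$

*Proof.* Fix a point $\xi$ and distinct indices $i,j,k$. Take $x=x_i$ and $y=x_j$, and replace $x_k$ by $x_k-\tau(x_j-\xi_j)^2/2$ with $\tau\in\{0,1\}$. When $d=3$ there is no index $k$, and we take $\tau=0$. At $\xi$, the mixed derivative in (6) equals

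$$\partial_i\partial_j\log|g_i/g_j|-\tau\,\partial_i(g_k/g_j).$$

Suppose all these quantities vanish. Then $g_j/g_1$ depends only on $(x_1,x_j)$, and $\log|g_j/g_1|=\beta_j(x_j)-\alpha_j(x_1)$. Since $\partial_1(g_k/g_j)=0$, the $\alpha_j$ differ only by constants.

Hence $\nabla g$ is parallel to the gradient of a sum $\sum_{i<d}a_i(x_i)$ with all $a_i'\ne0$. Locally $g=G(\sum_{i<d}a_i)$ with $G'\neq0$. The graph then has the regular equation $\sum_{i<d}a_i(x_i)=G^{-1}(x_d)$, so it is additive, a contradiction. ∎

**Proposition B.2** (Trilinear smoothing). *Suppose (6) holds on an open rectangle $I\times J$. Fix nonnegative $\chi_1\in C_c^\infty(I)$ and $\chi_2\in C_c^\infty(J)$. If $|f_1|,|f_2|\le1$, and $\Phi\in C^1(\mathbb R)$ satisfies $|\Phi'|\le1$ and $|\Phi|\le\delta\le1/2$, then*

$$\Big|\iint\chi_1(x)\chi_2(y)f_1(x)f_2(y)\,\Phi'(g(x,y))\,dx\,dy\Big|\le C\delta^{1/4}(\log\delta^{-1})^{1/2}.$$

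*The constant is locally uniform when $g$ depends smoothly on a parameter $w$.*

*Proof.* Put $z_{ab}=g(x_a,y_b)$ for $a,b\in\{0,1\}$. Two applications of Cauchy–Schwarz bound the fourth power of the left side by

$$C\int\chi_1(x_0)\chi_1(x_1)\chi_2(y_0)\chi_2(y_1)\prod_{a,b}\Phi'(z_{ab})\,dx_0\,dx_1\,dy_0\,dy_1.$$

Since $g_xg_y\ne0$, we may use $(x_0,z_{00},z_{01},z_{10})$ as coordinates on $I^2\times J^2$. Write $R_{ab}=(g_x/g_y)(x_a,y_b)$. Differentiation in $x_0$, with the other three new coordinates fixed, gives

$$\dot y_0=-R_{00},\qquad\dot y_1=-R_{01},\qquad\dot x_1=R_{00}/R_{10}.$$

Therefore

$$\dot z_{11}=g_y(x_1,y_1)R_{01}(e^\Gamma-1),\qquad\Gamma=\int_{x_0}^{x_1}\!\!\int_{y_0}^{y_1}\partial_x\partial_y\log|g_x/g_y|\,dy\,dx .$$

By (6), $\dot z_{11}$ is a smooth nonvanishing multiple of $(x_1-x_0)(y_1-y_0)$. Equivalently, it is such a multiple of

$$P=(z_{10}-z_{00})(z_{01}-z_{00}),$$

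which does not depend on $x_0$. One integration by parts bounds the integral in $x_0$ by $C\min(1,\delta/|P|)$. Integrating over the other three variables, which range over a bounded set, gives $C\delta\log^2\delta^{-1}$. ∎

**Proof of Theorem 3.4.** For (i), partition $Q$ into finitely many boxes on each of which $p=q$ or $p=q\,(\sum_ia_i(x_i))^2$, with $q$ smooth and bounded below by a positive constant. Subdivide these into $O(h^{-d})$ boxes of side at most $h$. On each, replace $q$ by a Taylor polynomial of degree $D$, and add $h^{D+1}$ to the square. Lemmas D.1 and D.2 give uniform error $O(h^{D+1})$ with rank $O(h^{-d}\log h^{-1})$. Since $D$ is arbitrary, (i) follows.

For (ii), write $Z$ near the given point as $x_d=g(x')$. There $p$ is comparable to $(x_d-g(x'))^2$. By Proposition B.1, we can choose a nonzero smooth cutoff $\chi=\chi_1(x)\chi_2(y)\chi_3(w)$, with values in $[0,1]$, supported in a small box where (6) holds. Define

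$$\Lambda_u(F)=\int\chi(x')\int_u^{u+\delta}F(x',g(x')+v)\,dv\,dx',\qquad\Lambda=\Lambda_{L\delta}-\Lambda_0 .$$

Apply Lemma D.3 with $\delta=\varepsilon^{1/4}$ and $r=R_\varepsilon(p)$. On the two slabs of integration, $p_\delta\le CL^2\delta^2$. Discard the terms that are large relative to this bound. The remaining sum $F$ satisfies

$$\Lambda_0(F)\le C\delta^3,\qquad\Lambda_{L\delta}(F)\ge(cL^2-C)\delta^3,$$

with constants independent of the large parameter $L$. Fix $L$ so that $\Lambda(F)\ge\delta^3$.

Each remaining term has the form $F_j=C\delta^2\prod_if_i(x_i)$ with $0\le f_i\le1$. Put

$$\Phi(z)=\delta^{-1}\int_0^\delta\!\!\int_0^{L\delta}f_d(z+u+v)\,du\,dv.$$

Then $|\Phi|\le L\delta$, $|\Phi'|\le1$, and

$$\Lambda(F_j)=C\delta^3\int\chi\prod_{i<d}f_i(x_i)\;\Phi'(g(x'))\,dx'.$$

For fixed $w$, the product over $i<d$ is a function of $x$ times a function of $y$. Proposition B.2 gives $|\Lambda(F_j)|\le C\delta^{3+1/4}(\log\delta^{-1})^{1/2}$. There are at most $Cr\log^d\delta^{-1}$ terms, so

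$$r\ge c\,\delta^{-1/4}(\log\delta^{-1})^{-d-1/2}.\qquad∎$$

## C. Proof of Theorem 3.5

Write the variables as $(x,y)$, and split the range of $x$ into $O(1/h)$ intervals $I$ of length $h$. Fix $I$. By Taylor's theorem and uniform continuity, there are polynomials $P_y(x)$ of degree less than $s$, piecewise constant in $y$, such that

$$p(x,y)+h^s\le P_y(x)\le p(x,y)+Ch^s\qquad(x\in I).$$

Rescale $I$ to $[-1,1]$. Factor $P_y$ into a constant, affine factors positive on $I$, and quadratic factors $\gamma((x-a)^2+b^2)$. Normalize each nonconstant factor to have maximum one on $I$. Since the degree is bounded, the constant is then at most $C$.

Split the range of $y$ into $O(1)$ sets on which the numbers of factors of each of the following types are constant.

- An affine factor has rank at most two as a function of $(x,y)$.
- A quadratic factor with $|a|>1$ is the square of a positive affine factor plus a nonnegative function of $y$. It has bounded rank.
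- A quadratic factor with $|a|\le1$ has $\gamma\le1$. After adding $\gamma h^s$, it has rank $O(\log h^{-1})$ by Lemma D.2 applied to $x-a(y)$.

There are fewer than $s/2$ quadratic factors. By submultiplicativity, we obtain $F$ on $I\times[-1,1]$ with $p+h^s\le F\le p+Ch^s$ and rank $O(\log^{s/2}h^{-1})$.

Multiply $F$ by a function of $y$ so that it has the same mass as $p$ on each horizontal segment. This does not increase the rank. The total discrepancy over all strips is $O(h^s)$ in $L^1$, and it can be transported horizontally over distance at most $h$. Hence

$$R_{Ch^{s+1}}(p)\le Ch^{-1}\log^{s/2}h^{-1}.\qquad∎$$

## D. Auxiliary lemmas

**Lemma D.1** (Strictly positive polynomials). *Let $u_1,\dots,u_n$ be Borel functions with values in $[-1,1]$, each depending on a single coordinate. Let $G$ be a polynomial of degree at most $D$ with coefficients at most $M$ in modulus. If $G(u(x))\ge\eta M$ on a product set, with $\eta>0$, then its nonnegative rank there is at most $C(n,D,\eta)$.*

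*Proof.* By repeating the $u_j$, we may assume that $G$ is affine in each variable. Partition its domain into cubes on which $G$ varies by at most $\eta M$. On every cube met by $u(x)$, the values of $G$ at the vertices are nonnegative. Multi-affine interpolation from these values, multiplied by the indicator of the cube, is a sum of nonnegative products. ∎

**Lemma D.2** (Squares of sums). *Let $t=\sum_ia_i(x_i)$, where the $a_i$ are Borel and $|a_i|\le Y\delta$. Then both*

$$t^2+\delta^2\qquad\text{and}\qquad t^2+\frac{\delta^2}{400}\Big(\cos\frac{2\pi t}\delta-\frac12\Big)$$

*are nonnegative and have nonnegative rank at most $C_d\log(2+Y)$.*

*Proof.* Here $\|\cdot\|$ denotes the distance to the nearest integer. For $y\in\mathbb R^d$, put

$$\sigma(y)=\sum_iy_i,\qquad\tilde\sigma(y)=\sum_i\frac{\lfloor Ny_i\rfloor}N,\qquad N=100d.$$

Call $y$ *near* if $\|\tilde\sigma(y)\|\le0.1$, and *far* otherwise. Near points have $\|\sigma\|\le0.11$, and far points have $\|\sigma\|\ge0.09$. Define

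$$U(y)=\begin{cases}\|\sigma(y)\|^2,&y\text{ near},\\ 0.005,&y\text{ far},\end{cases}\qquad V(y)=U(y)-\tfrac14U(2y).$$

If $y$ is near, then $\|\sigma(2y)\|=2\|\sigma(y)\|$. This gives three cases.

- If $y$ and $2y$ are both near, then $V=0$.
- If $y$ is near and $2y$ is far, then $V\ge(0.0081-0.005)/4>0$.
- If $y$ is far, then $V\ge0.005-0.0121/4>0$.

The function $V$ is $\mathbb Z^d$-periodic. On each half-open grid cube of side $1/(2N)$ in $[0,1)^d$, it is a polynomial that is either identically zero or bounded below by a positive constant. Applying Lemma D.1 to the fractional parts of the $y_i$ gives $\operatorname{rk}_+V\le C_d$ on all of $\mathbb R^d$.

The same argument applies to $U+1$. It also applies to

$$U+\tfrac1{400}\big(\cos2\pi\sigma-\tfrac12\big),$$

with $\cos2\pi y_i$ and $\sin2\pi y_i$ as additional variables. Indeed, this function is at least $1/1600$ at near points, where $\cos2\pi\sigma>3/4$, and at least $1/800$ at far points.

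Take $y_i=a_i(x_i)/\delta$, and choose $J=O_d(\log(2+Y))$ with $2^{-J}dY\le0.09$. Then $2^{-J}y$ is near, and telescoping gives

$$\frac{t^2}{\delta^2}=4^JU(2^{-J}y)=U(y)+\sum_{j=1}^J4^jV(2^{-j}y).$$

Both assertions follow. ∎

**Lemma D.3** (Flattening the atoms). *Let $p_\delta$ be the convolution of $p\mathbf 1_Q$ with $\kappa(x)=\prod_i\delta^{-1}(1-|x_i|/\delta)_+$. Suppose $R_{\delta^4}(p)\le r$ and $\delta$ is small. Then there is a sum $F$ of at most $Cr\log^d\delta^{-1}$ nonnegative products $F_j$, supported in $[-2,2]^d$, such that*

$$\int F\le1,\qquad\|F-p_\delta\|_1\le C\delta^3.$$

*Moreover, suppose $p_\delta\le M$ on a set $\Omega$. Then the large terms, meaning those with $\sup F_j>2^{d+1}M$, have total mass at most $C\delta^3$ on $\Omega$. The constant does not depend on $M$ or $\Omega$.*

*Proof.* Let $\nu$ be a mixture of $r$ atoms with $W(p,\nu)\le\delta^4$. By duality,

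$$\|\nu*\kappa-p_\delta\|_1\le\|\nabla\kappa\|_1\,\delta^4\le C\delta^3.$$

Each convolved atom is a product of densities on $[-2,2]$ bounded by $1/\delta$. Set each factor to zero wherever it is below $\delta^3$. This loses total mass at most $4d\delta^3$. Split what remains of each factor into $O(\log\delta^{-1})$ dyadic level sets, and expand the products.

The positive values of each resulting term differ by a factor of at most $2^d$. Hence, wherever a large term is positive on $\Omega$, we have $F>2M$ and therefore $F\le2(F-p_\delta)$. Integration gives the last assertion. ∎
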